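# Superadditive duality and finite hull descriptions for unbounded mixed-integer conic sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ajayi, Gupte, Khademi and Schaefer used a finite-dimensional superadditive dual to describe the convex hull of a bounded mixed-integer conic set with integral data. We treat unbounded sets with arbitrary real data, assuming only feasibility, nonnegative integer variables, and continuous variables in a pointed cone. For every $\varepsilon>0$, one finite-dimensional dual describes the closed hull up to a dilation by $1+\varepsilon$, so these duals together describe it exactly. For semialgebraic cones, a single dual is exact if and only if the hull is semialgebraic. When the cones and the data are also given over the real algebraic numbers, we give an algorithm that decides whether an exact dual exists and constructs one if it does.

**Keywords.** Superadditive duality · Mixed-integer hull · Unbounded sets · Conic representability · Decidability

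## 1 Introduction

Fix a closed convex cone $K$ in a Euclidean space $\mathbf E$, a pointed closed convex cone $\mathcal C\subseteq\mathbb R^q$, linear maps $A\colon\mathbb R^p\to\mathbf E$ and $G\colon\mathbb R^q\to\mathbf E$, and $b\in\mathbf E$. Here $p\ge1$ and $q\ge0$. These data define
$$X:=\{x=(z,u)\in\mathbb R^p_+\times\mathcal C:\ b-Az-Gu\in K\}.$$
For an objective $c=(c_I,c_C)$, the associated mixed-integer conic program is
$$h(c):=\sup\{c^\top x:\ x\in X_{\rm int}\},\qquad X_{\rm int}:=X\cap(\mathbb Z^p\times\mathbb R^q).\tag{MICP}$$
Throughout, $X_{\rm int}\ne\emptyset$. We study the mixed-integer hull $H:=\operatorname{cl}\operatorname{conv}X_{\rm int}$.

Ajayi, Gupte, Khademi and Schaefer [AGKS22, Theorem 2.1] generate valid inequalities for $H$ from the rays of a finite-dimensional cone, which they derive from a superadditive dual. They show that these inequalities describe $H$ when $X_{\rm int}$ is bounded, $A$ and $b$ are integral, and $\mathcal C=\mathbb R^q_+$.

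Without boundedness, similar sets can behave very differently. Take the integer points of the cone $\{z\in\mathbb R^3_+:\|(z_1,z_2)\|\le z_3\}$. If we add the constraint $2z_2-2z_1\le1$, the hull is the part of the cone where $z_2\le z_1$. If we add $2z_3\ge1$ instead, every primitive Pythagorean triple is an extreme point, and the hull is not semialgebraic. So a finite description need not exist, even with integral data. We determine when one exists, and what can be obtained when none does.

### 1.1 Our Contributions

We supplement the dual of [AGKS22] with finitely many multipliers that account for the distant integer points, and prove three results.

1. For arbitrary cones and real data as above, the resulting inequalities describe $H$. For each $\varepsilon>0$, one finite-dimensional cone gives $H$ up to a dilation by $1+\varepsilon$ (Theorem 2.1).
2. For semialgebraic cones, one such cone gives $H$ exactly if and only if $H$ is semialgebraic. The analogous statement holds in every o-minimal structure, which covers exponential and power cones (Theorem 2.2).
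3. For semialgebraic cones and data given over the real algebraic numbers, this property is decidable, and an exact cone can be computed when one exists (Theorem 2.3).

None of these results needs boundedness, integrality or a constraint qualification. We do not bound the dimension of the cones or the running time of the algorithm.

### 1.2 Related Work

The passage from superadditive duals to hulls in [AGKS22] builds on Lasserre [Las04]. For unbounded conic problems, strong duality holds under mixed-integer strict feasibility [MDV12], and more generally under dual feasibility of the relaxation [KM19]. Those duals range over functions on all of $\mathbf E$. Kılınç-Karzan [Kıl16] describes hulls by infinite families of minimal inequalities.

Meyer [Mey74] proved that the mixed-integer hull of a rational polyhedron is polyhedral. For pure integer hulls of convex sets, Dey and Morán [DM13] characterise polyhedrality under a technical assumption. Also in the pure integer case, Narayanan [Nar13] characterises semidefinite representability by decomposing the hull into its extreme points and its recession cone. These two papers are the closest to Theorem 2.2. That theorem allows continuous variables, represents the hull with the original cones, and obtains it from finitely many pieces of $X$. We know of no earlier decision procedure for this question.

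Which sets admit mixed-integer convex formulations is a different problem, studied in [LVZ22, XWY26].

### 1.3 Background on Convexity, Lattices and Definability

Write $\pi(z,u)=z$. For $T\subseteq\mathbb R^p$ put $X_T:=X\cap\pi^{-1}(T)$, and abbreviate $X_{\{\zeta\}}$ to $X_\zeta$. Let $h_Y(c):=\sup_{x\in Y}c^\top x$, with $\sup\emptyset=-\infty$. Define
$$\mathcal Z:=\pi(X_{\rm int}),\qquad \mathcal V:=\pi(\operatorname{ext}H),\qquad \Omega_C:=\{u\in\mathcal C:-Gu\in K\}.$$
Every nonempty slice $X_\zeta$ has recession cone $\{0\}\times\Omega_C$.

**Convexity.** A nonempty closed convex set $P\subseteq\mathbb R^p_+\times\mathcal C$ contains no line, so $P=\operatorname{conv}(\operatorname{ext}P)+\operatorname{rec}P$ [Roc70, Theorem 18.5]. For a nonempty line-free closed convex set $P$, call $c$ *coercive for $P$* if $c^\top r<0$ for all $0\ne r\in\operatorname{rec}P$. Such a $c$ has compact superlevel sets on $P$. Every point outside $P$ is strictly separated from $P$ by a coercive $c$: add a small coercive vector to any strict separator. Without qualification, "coercive" refers to $H$.

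We have $\operatorname{ext}H\subseteq X_{\rm int}$. Indeed, if $c$ exposes a point of $H$, the compact sets $\{x\in H:c^\top x\ge h(c)-1/i\}$ meet the closed set $X_{\rm int}$ and shrink to that point. Exposed points are dense among extreme points [Roc70, Theorem 18.6].

**Lattices.** A *flat* is the affine hull $F$ of a nonempty subset of $\mathbb Z^p$. Its direction space is $\vec F$. A *slab of $F$* is a set $\{z\in F:|w^\top z|\le N\}$, where $N\in\mathbb Z_+$ and $w\in\mathbb Z^p$ is nonconstant on $F$. Put $\operatorname{wd}_w(U):=\sup_{z,z'\in U}w^\top(z-z')$.

The *flatness theorem* [Bar02, Section VII.8] provides a computable $\omega=\omega(p)$ with the following property. Let $\dim F\ge1$, and let $U\subseteq F$ be convex with nonempty interior relative to $F$. If this interior has no integer point, then $\operatorname{wd}_w(U)\le\omega$ for some $w\in\mathbb Z^p$ that is nonconstant on $F$. The usual statement is for convex bodies. Ours follows by exhausting the interior of $U$ with bodies containing a fixed ball, which leaves finitely many candidates for $w|_{\vec F}$.

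**Definability.** "Definable" means definable with parameters in a fixed o-minimal expansion of the real field [Dri98]. Examples are the semialgebraic sets and the sets definable with the exponential function [Wil96]. We use three facts.

- A definable set has finitely many connected components, and they are definable.
- The domain of a definable map splits into finitely many cells on which the map is continuous.
- Each cell is homeomorphic to some $\mathbb R^d$, and its nowhere dense definable subsets have dimension less than $d$.

A set is *$\mathbb Q$-definable* if it is semialgebraic over the real algebraic numbers. Equivalently, it is a Boolean combination of sign conditions on integer polynomials. For these sets, quantifier elimination, cell decomposition, connected components and algebraic sample points are computable [BPR06]. One can also decide whether a convex $\mathbb Q$-definable set, closed or not, contains an integer point [KP00].

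## 2 Main Results and Outline

**Definition 1.** A *cover* is a pair $\Sigma=(k,\mathcal D)$. Here $k\ge1$ is an integer, and $\mathcal D$ is a finite family of rational polyhedra $D=\{z:E_Dz\le e_D\}$ with $X_D\neq\emptyset$, called *tails*. Every $z\in\mathcal Z$ with $\mathbf 1^\top z>k$ must lie in a tail.

Let $A_j$ be the $j$th column of $A$, and let $S_k:=\{Az:z\in\mathbb Z^p_+,\ \mathbf 1^\top z\le k\}$. Let $\Pi(\Sigma)$ be the finite-dimensional closed convex cone of tuples $(c,\gamma,f,y,\mu)$, with $f\colon S_k\to\mathbb R$, that satisfy

$$f(0)=0,\qquad f(A_j)\ge c_j\quad(j\le p),\qquad f(\beta+\beta')\ge f(\beta)+f(\beta')\quad(\beta,\beta',\beta+\beta'\in S_k),\tag{1a}$$
$$y_\iota\in K^\star,\qquad G^\star y_\iota-c_C\in\mathcal C^\star\qquad(\iota\in S_k\sqcup\mathcal D),\tag{1b}$$
$$f(\beta)+\langle b-\beta,y_\beta\rangle\le\gamma\qquad(\beta\in S_k),\tag{1c}$$
$$\mu_D\ge0,\qquad A^\star y_D+E_D^\top\mu_D\ge c_I,\qquad\langle b,y_D\rangle+e_D^\top\mu_D\le\gamma\qquad(D\in\mathcal D).\tag{1d}$$

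Stars denote dual cones and adjoints. Each ray of $\Pi(\Sigma)$ yields an inequality $c^\top x\le\gamma$. Let $O(\Sigma)$ be the set these inequalities define, and let
$$\nu_\Sigma(c):=\inf\{\gamma:(c,\gamma,f,y,\mu)\in\Pi(\Sigma)\text{ for some }f,y,\mu\}.$$
Constraints (1a)–(1c) are the dual of [AGKS22], on a different domain and without monotonicity. We add the tails and (1d).

**Theorem 2.1.** *Every cover satisfies $H\subseteq O(\Sigma)$. For every $x^\circ\in\operatorname{ri}H$ and $\varepsilon>0$, there is a cover with*
$$O(\Sigma)\subseteq x^\circ+(1+\varepsilon)(H-x^\circ)$$
*and with $h(c)\le\nu_\Sigma(c)\le h(c)+\varepsilon\,(h(c)-c^\top x^\circ)$ for all coercive $c$. In particular, $H=\bigcap_\Sigma O(\Sigma)$. If $\mathcal Z$ is finite, a cover without tails satisfies $O(\Sigma)=H$.*

The last sentence covers the bounded sets of [AGKS22], now with real data. The next theorem identifies the exact condition under which one cover suffices.

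**Theorem 2.2.** *Suppose $K$ and $\mathcal C$ are definable. The following are equivalent.*

*(a) $O(\Sigma)=H$ for some cover $\Sigma$.*

*(b) $H$ is a linear image of an affine slice of a finite product of copies of $K$, $\mathcal C$ and $\mathbb R_+$.*

*(c) $H$ is definable.*

*(d) $\mathcal V$ is finite.*

*When they hold, the cover in (a) can be chosen so that $\nu_\Sigma(c)=h(c)$ for all coercive $c$.*

For instance, if $K$ and $\mathcal C$ are products of semidefinite cones, then $H$ is semidefinite representable as soon as it is semialgebraic. General convex sets lack this property [Sch18]. The same conclusion holds for products of Lorentz cones, with second-order cone representability.

**Theorem 2.3.** *Suppose $K$ and $\mathcal C$ are $\mathbb Q$-definable and given by formulas, and $A,G,b$ have real algebraic entries. There is an algorithm that always halts and decides whether $H$ is semialgebraic. If it is, the algorithm returns a cover with $O(\Sigma)=H$ and a representation as in Theorem 2.2(b).*

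### 2.1 Outline of our Proofs

Section 3 reduces the theorems to finding tails $D$ such that $X_D$ lies in $H$, or in a small dilation of $H$. Section 4 builds such tails by recursion over flats. In each flat, the points that violate the required inclusion must be confined to finitely many slabs. For a dilation of $H$, the flatness theorem does this.

For $H$ itself, Section 5 introduces two conditions on a flat. They are necessary for $\mathcal V$ to be finite, and they are sufficient for the recursion to continue. The first is a first-order statement. The second says that finitely many integer points meet all members of a definable family of convex sets. Section 6 shows how to decide such statements for $\mathbb Q$-definable families.

**Comparison to Disjunctive Programming.** Once suitable tails are known, the representation in Theorem 2.2(b) is the standard disjunctive one [Bal79, CS99]. The difficulty is to prove that finitely many tails suffice, and to recognise when they do not.

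## 3 Weak and Strong Duality

We begin with a standard form of conic duality that permits infeasibility.

**Lemma 3.1.** *Let $\mathcal C',K'$ be closed convex cones and $M$ a linear map. Suppose $d^\top v<0$ whenever $0\ne v\in\mathcal C'$ and $-Mv\in K'$. If $t>\sup\{d^\top v:v\in\mathcal C',\ g-Mv\in K'\}$, then some $y\in K'^\star$ satisfies $M^\star y-d\in\mathcal C'^\star$ and $\langle g,y\rangle<t$.*

*Proof.* Let $\mathcal N$ be the image of $\mathcal C'\times K'\times\mathbb R_+$ under $(v,v',s)\mapsto(Mv+v',\,d^\top v-s)$. The kernel of this map meets the product cone only at $0$, so $\mathcal N$ is closed [Roc70, Theorem 9.1]. It contains neither $(g,t)$ nor $(0,1)$.

Separating $(g,t)$ gives $(y,\lambda)$ with $\langle g,y\rangle<\lambda t$ and $\langle g',y\rangle\ge\lambda t'$ for all $(g',t')\in\mathcal N$. Since $(0,-1)\in\mathcal N$, we have $\lambda\ge0$. A separator of $(0,1)$ has positive last coordinate. After adding a small multiple of it and scaling, we may assume $\lambda=1$. Testing the points $(v',0)$ and $(Mv,d^\top v)$ of $\mathcal N$ gives the two memberships. □

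The next proof uses the splitting of the value function into integer and continuous parts from [AGKS22].

**Proposition 3.2.** *Every cover satisfies $H\subseteq O(\Sigma)$ and $h\le\nu_\Sigma$. Suppose that $Q\supseteq H$ is closed and convex, $\operatorname{rec}Q=\operatorname{rec}H$, and $X_D\subseteq Q$ for all tails $D$. Then $\nu_\Sigma(c)\le h_Q(c)$ for all coercive $c$, and $O(\Sigma)\subseteq Q$.*

*Proof.* Take a tuple in $\Pi(\Sigma)$ and $x=(z,u)\in X_{\rm int}$. By (1b),
$$c_C^\top u\le\langle Gu,y_\iota\rangle\le\langle b-Az,y_\iota\rangle\quad\text{for every }\iota.$$
If $\mathbf 1^\top z\le k$, build $z$ one unit vector at a time. Then (1a) gives $c_I^\top z\le f(Az)$, and (1c) gives $c^\top x\le\gamma$. Otherwise $z$ lies in a tail $D$. Then (1d) gives $c_I^\top z\le\langle Az,y_D\rangle+e_D^\top\mu_D$, and again $c^\top x\le\gamma$. This proves the first sentence.

Now let $c$ be coercive and $\gamma>h_Q(c)$. For $\beta\in S_k$ put
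$$f(\beta):=\sup\{c_I^\top z:\ z\in\mathbb Z^p_+,\ Az=\beta\}.$$
If $d\in\mathbb Z^p_+$ and $Ad=0$, then $(d,0)\in\operatorname{rec}H$, so $c_I^\top d\le0$. Hence $f(0)=0$.

If $f(\beta)$ were infinite, there would be a feasible sequence $z^i$ with strictly increasing objective values. Dickson's lemma would give $i<j$ with $z^i\le z^j$, and $d=z^j-z^i$ would contradict the preceding observation. So $f$ is finite, and it satisfies (1a).

For each $\beta\in S_k$,
$$f(\beta)+\sup\{c_C^\top u:\ u\in\mathcal C,\ b-\beta-Gu\in K\}\le h(c)<\gamma .$$
Because $\{0\}\times\Omega_C\subseteq\operatorname{rec}H$, Lemma 3.1 supplies $y_\beta$ satisfying (1b) and (1c).

For a tail $D$, we have $h_{X_D}(c)<\gamma$ and $\operatorname{rec}X_D\subseteq\operatorname{rec}H$. Apply Lemma 3.1 with $\mathcal C'=\mathbb R^p_+\times\mathcal C$, with $K'$ the product of $K$ and an orthant, and with $M(z,u)=(Az+Gu,E_Dz)$ and $g=(b,e_D)$. This supplies $(y_D,\mu_D)$ satisfying (1b) and (1d).

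Thus $\nu_\Sigma(c)\le h_Q(c)$. Coercive objectives separate $Q$ from every point outside it, so $O(\Sigma)\subseteq Q$. □

## 4 Constructing Covers

The following recursion is in the style of Lenstra [Len83]. See [Das+14] for the use of such recursions to build disjunctions.

**Definition 2.** A flat $F$ of positive dimension is *$Q$-reducible* if some finite union of slabs of $F$ contains $\mathcal Z\cap F$ or contains $\pi(X_F\setminus Q)$.

**Lemma 4.1.** *If all flats of positive dimension are $Q$-reducible, there is a cover with $X_D\subseteq Q$ for every tail $D$.*

*Proof.* Start from $F=\mathbb R^p$, and process a flat of positive dimension as follows. Let $\{z\in F:|w_i^\top z|\le N_i\}$ be the slabs of Definition 2. Their integer points lie in the finitely many sets $F\cap\{w_i^\top z=j\}$, with $j\in\mathbb Z$ and $|j|\le N_i$. Those sets that contain an integer point are flats of dimension $\dim F-1$. Process them in turn.

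In the first alternative of Definition 2, nothing more is needed. In the second, the remaining integer points of $F$ lie in the polyhedra
$$\{z\in F:\ s_iw_i^\top z\ge N_i+1\text{ for all }i\},\qquad s_i\in\{-1,1\}.$$
Take as tails those that meet $\pi(X)$. They avoid the slabs, so $X_D\subseteq Q$.

The recursion ends with finitely many points. Choose $k\ge1$ at least as large as their coordinate sums. □

The next lemma applies flatness to a small convex set near a given point. A related shrinking argument appears in [XWY26, Lemma 2.4].

**Lemma 4.2.** *Let $F$ be a flat of positive dimension, let $B\subseteq X_F$ be a polytope with $\operatorname{aff}\pi(B)=F$, and let $0<\delta\le\frac12$. There is a finite union $T$ of slabs of $F$ with the following property. For each $x\in X_F$ with $\pi(x)\notin T$, there are $v\in B$ and $\sigma\in[1-\delta,1]$ such that $\sigma x+(1-\sigma)v\in X_{\rm int}$.*

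*Proof.* Fix $v_0\in B$ and consider the polytope
$$M_x:=(1-\delta)x+\tfrac\delta2B+\tfrac\delta2[v_0,x]\subseteq X_F .$$
Each of its points has the form $\sigma x+(1-\sigma)v$ with $v\in B$ and $\sigma\in[1-\delta,1]$. Its projection spans $F$. If $\pi(M_x)$ has no integer point, flatness gives an integer $w$, nonconstant on $F$, with
$$\operatorname{wd}_w(\pi(B))+|w^\top\pi(x-v_0)|\le2\omega/\delta .$$
The bound on the first term leaves finitely many possibilities for $w|_{\vec F}$, independently of $x$. Fix an integer representative of each. The bound on the second term then places $\pi(x)$ in one of finitely many slabs. □

### 4.1 Proof of Theorem 2.1

Put $H_0:=H-x^\circ$ and $Q:=x^\circ+(1+\varepsilon)H_0$. We show that each flat $F$ of positive dimension is $Q$-reducible.

If $\mathcal Z\cap F$ does not affinely span $F$, it lies in a rational hyperplane of $F$, and hence in a slab. Otherwise, let $B$ be the convex hull of finitely many points of $X_{\rm int}\cap X_F$ whose projections span $F$. Since $B\subseteq H$ and $x^\circ\in\operatorname{ri}H$, there is $\rho>0$ with $x^\circ-B\subseteq\rho H_0$.

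Choose $\delta\in(0,\frac12]$ with $(1+\delta\rho)/(1-\delta)\le1+\varepsilon$, and take $T$ from Lemma 4.2. Let $x\in X_F$ with $\pi(x)\notin T$, and let $x'=\sigma x+(1-\sigma)v\in X_{\rm int}$ be the point that the lemma provides. Then
$$\sigma(x-x^\circ)=(x'-x^\circ)+(1-\sigma)(x^\circ-v)\in(1+\delta\rho)H_0 .$$
Hence $x\in Q$, and $F$ is $Q$-reducible.

Lemma 4.1 and Proposition 3.2 now give the required cover and bounds. As $H$ is closed, the sets $Q$ intersect to $H$ as $\varepsilon\downarrow0$. If $\mathcal Z$ is finite, take $k$ large and $\mathcal D=\emptyset$, and apply Proposition 3.2 with $Q=H$. □

## 5 Exact Covers

In this section $K$ and $\mathcal C$ are definable.

### 5.1 Thick Flats

Call a flat $F$ of positive dimension *thick* if $\pi(X_F)$ has an integer point in its interior relative to $F$. If $F$ is not thick, then $\mathcal Z\cap F$ lies in a slab. This follows from flatness when the interior is nonempty, and otherwise $\mathcal Z\cap F$ does not span $F$.

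Fix a thick flat $F$ and such an integer point $a$. Let $\Phi$ be the face of the convex set $\pi(X)$ with $a\in\operatorname{ri}\Phi$, and put
$$\widehat F:=\operatorname{aff}(\mathbb Z^p\cap\operatorname{aff}\Phi),\qquad\Omega:=\operatorname{rec}X_{\widehat F}.$$
Every convex subset of $\pi(X)$ with $a$ in its relative interior lies in $\Phi$ [Roc70, Theorem 18.1]. Applied to $\pi(X_F)$, this gives $F\subseteq\widehat F$. Moreover $a$ is interior to $\pi(X_{\widehat F})$ relative to $\widehat F$, so $\pi(X_{\widehat F})\subseteq\Phi$.

For every flat $F'$ with $F\subseteq F'\subseteq\widehat F$, we can therefore fix a polytope $B_{F'}\subseteq X_{F'}$ whose projection is a neighbourhood of $a$ in $F'$. To get one, lift the vertices of a small simplex around $a$.

For nonempty $Z\subseteq\mathcal Z$ define
$$P(Z):=\operatorname{conv}\Big(\bigcup_{\zeta\in Z}X_\zeta\Big)+\Omega .$$
If $Z$ is finite, then $P(Z)$ is closed and has recession cone $\Omega$ [Roc70, Corollaries 9.8.1 and 9.1.2]. The first part of the next lemma is a familiar use of Dirichlet's theorem; compare [Bas+10, DM13].

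**Lemma 5.1.** *We have $\Omega\subseteq\operatorname{rec}H$, and hence $P(Z)\subseteq H$. Also, $\mathcal V\cap\widehat F\ne\emptyset$ and $X_{\rm int}\cap X_{\widehat F}\subseteq P(\mathcal V\cap\widehat F)$.*

*Proof.* Let $r\in\Omega$. Dirichlet's approximation theorem gives $t_i\to\infty$ and integer vectors $d_i$ parallel to $\widehat F$ with $d_i-t_i\pi(r)\to0$. For large $i$, choose $v_i\in B_{\widehat F}$ with $\pi(v_i)=a+d_i-t_i\pi(r)$. Then $v_i+t_ir\in X_{\rm int}$, and $(v_i+t_ir)/t_i\to r$. Hence $r\in\operatorname{rec}H$.

Next let $x\in X_{\rm int}\cap X_{\widehat F}$; such points exist above $a$. Write $x=\sum_i\lambda_ix_i+r$, where the sum is a convex combination of extreme points of $H$ with positive weights and $r\in\operatorname{rec}H\subseteq\operatorname{rec}X$. Then
$$\pi(x)=\tfrac12\pi(x+r)+\tfrac12\sum_i\lambda_i\pi(x_i)\in\Phi .$$
Since $\Phi$ is a face, each $\pi(x_i)$ lies in $\Phi\cap\mathbb Z^p\subseteq\widehat F$. Consequently $\pi(r)$ is parallel to $\widehat F$, and $r\in\Omega$. □

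### 5.2 Two Conditions for Exactness

We group objectives according to the rational span of the recession directions on which they vanish. Rational spans of asymptotic directions play a similar role in [PS18]. Subspaces are identified with their orthogonal projectors.

**Lemma 5.2.** *Let $L$ be a definable map from a definable set $\Gamma$ to the subspaces of $\mathbb R^p$. There are a finite partition of $\Gamma$ into definable sets $\Gamma_i$ and rational subspaces $W_i$ such that*

1. *$L(c)\subseteq W_i$ for all $c\in\Gamma_i$;*
2. *for a dense set of $c\in\Gamma_i$, the smallest rational subspace containing $L(c)$ is $W_i$.*

*For $\mathbb Q$-definable input, the $\Gamma_i$ are $\mathbb Q$-definable, and they and the $W_i$ can be computed.*

*Proof.* We use induction on $\dim\Gamma$, and may assume that $\Gamma$ is a cell on which $L$ is continuous. Let $J(c)$ be the subspace of vectors that are orthogonal to $L(c')$ for all $c'$ in some neighbourhood of $c$ in $\Gamma$.

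Considering a basis shows that $J(c)\subseteq J(c')$ for $c'$ near $c$. In any nonempty open subset of $\Gamma$, the map $J$ is therefore constant near a point where its dimension is largest. So the definable open set on which $J$ is locally constant is dense. Its complement has smaller dimension and is handled by induction.

Let $\Gamma_i$ be a component of this open set, and let $J_i$ be the constant value of $J$ on it. Put $W_i:=(J_i\cap\mathbb Z^p)^\perp$. Property 1 holds.

For each integer $w\notin J_i$, the set $\{c\in\Gamma_i:w\perp L(c)\}$ is closed and has empty interior in $\Gamma_i$. By Baire's theorem, a dense set of $c$ avoids all these sets. For such $c$, the integer vectors orthogonal to $L(c)$ are exactly those in $J_i$. This is property 2.

For $\mathbb Q$-definable input, the partition is computed by the operations listed in Section 1.3. The space $J_i$ is given by linear equations over a number field. Expanding them in a basis of that field gives its rational vectors. □

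Apply the lemma to
$$\Gamma:=\{c:\ c^\top r\le0\ \ \forall r\in\Omega,\quad c_C^\top u<0\ \ \forall u\in\Omega_C\setminus\{0\}\},\qquad L(c):=\operatorname{span}\pi(\Omega\cap c^\perp).$$
By property 2, each $W_i$ is parallel to $\widehat F$. Let $\Gamma_F$ be the union of the $\Gamma_i$ with $\vec F\subseteq W_i$. Let $T_F$ be the union of slabs given by Lemma 4.2 for $B=B_F$ and $\delta=\frac12$. Our two conditions are the following.

**(C1)** The distance from $z$ to $\pi(\Omega)$ is bounded over $z\in\pi(X_F)\setminus T_F$.

**(C2)** Some finite $Z\subseteq\mathcal Z$ satisfies $\max_{\zeta\in Z}h_{X_\zeta}(c)\ge h_{X_F}(c)$ for all $c\in\Gamma_F$.

The next two propositions hold however $a$, $B_F$, $T_F$ and the partition were chosen.

**Proposition 5.3.** *If $\mathcal V$ is finite, then (C1) and (C2) hold.*

*Proof.* Put $Z:=\mathcal V\cap\widehat F$, and let $z\in\pi(X_F)\setminus T_F$. Lemmas 4.2 and 5.1 give $\sigma\in[\frac12,1]$ and $v\in B_F$ with
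$$\sigma z+(1-\sigma)\pi(v)\in\operatorname{conv}Z+\pi(\Omega).$$
Thus $\sigma z$ is within a fixed distance of the cone $\pi(\Omega)$, and $z$ is within twice that distance. This proves (C1).

For (C2), take $\Gamma_i\subseteq\Gamma_F$ and put $F':=a+W_i$, so that $F\subseteq F'\subseteq\widehat F$. First let $c$ belong to the dense set of Lemma 5.2, and let $t<h_{X_F}(c)$. Consider the convex set
$$U:=\pi(\{x\in X_{F'}:c^\top x>t\}).$$
Pick $x\in X_F$ with $c^\top x>t$. For small $\eta>0$, the set $U$ contains $\pi((1-\eta)x+\eta B_{F'})$. So $U$ has nonempty interior in $F'$.

For each $r\in\Omega\cap c^\perp$ we have $\pi(r)\in W_i$, and therefore $U+\pi(r)\subseteq U$. Hence an integer $w$ with $\operatorname{wd}_w(U)<\infty$ is orthogonal to $L(c)$. By the choice of $c$, it is orthogonal to $W_i$, so it is constant on $F'$. Flatness now forces $U$ to contain an integer point.

Thus some $x'\in X_{\rm int}\cap X_{\widehat F}\subseteq P(Z)$ has $c^\top x'>t$. Since $c$ is nonpositive on $\Omega$, we get $\max_{\zeta\in Z}h_{X_\zeta}(c)>t$. This proves the inequality of (C2) on a dense subset of $\Gamma_i$.

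Each $h_{X_\zeta}$ with $\zeta\in Z$ is finite and convex on the open convex set of objectives coercive for $X_\zeta$, and that set contains $\Gamma$. So the left side of the inequality is continuous on $\Gamma_i$. The right side is lower semicontinuous. The inequality therefore extends to all of $\Gamma_i$. □

**Proposition 5.4.** *If (C1) and (C2) hold, then $\pi(X_F\setminus H)$ lies in finitely many slabs of $F$.*

*Proof.* Take $Z$ from (C2), add $a$ to it, and put $P:=P(Z)\subseteq H$. Since $\pi(P)\supseteq a+\pi(\Omega)$, condition (C1) gives $\kappa>0$ with $\operatorname{dist}(z,\pi(P))<\kappa$ for all $z\in\pi(X_F)\setminus T_F$. For each $i$ with $\vec F\not\subseteq W_i$, fix an integer vector $w_i\perp W_i$ that is nonconstant on $F$.

Let $x\in X_F\setminus H$ with $z:=\pi(x)\notin T_F$. We look for an objective that separates $x$ from $P$ and is maximised over $P$ at a point whose projection is near $z$.

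Choose $\bar c$ coercive for $P$ with $\bar c^\top x>h_P(\bar c)$, and choose $x''\in P$ with $\|\pi(x'')-z\|<\kappa$. For $\tau>0$, the concave function
$$v\mapsto\bar c^\top v-\tau\|\pi(v)-z\|^2$$
has compact superlevel sets on $P$, so it has a maximiser $x'\in P$. Comparison with $x''$ gives
$$\|\pi(x')-z\|^2\le\|\pi(x'')-z\|^2+\big(h_P(\bar c)-\bar c^\top x''\big)/\tau .$$
Fix $\tau$ large enough that $\|\pi(x')-z\|\le\kappa$.

By first-order optimality, $x'$ maximises the linear objective $c:=\bar c+2\tau(z-\pi(x'),0)$ over $P$. Hence $c$ is nonpositive on $\Omega$. Also $c_C=\bar c_C$ and $\{0\}\times\Omega_C\subseteq\Omega$, so $c\in\Gamma$. Furthermore,
$$c^\top(x-x')=\bar c^\top(x-x')+2\tau\|z-\pi(x')\|^2>0 .$$
It follows that $h_{X_F}(c)>h_P(c)\ge\max_{\zeta\in Z}h_{X_\zeta}(c)$. By (C2), $c\notin\Gamma_F$, so $c\in\Gamma_i$ for some $i$ with $\vec F\not\subseteq W_i$.

Write $x'=\bar x+r$ with $\bar x\in\operatorname{conv}\bigcup_{\zeta\in Z}X_\zeta$ and $r\in\Omega$. Optimality of $x'$ forces $c^\top r=0$. Hence $\pi(r)\in L(c)\subseteq W_i$ and $w_i^\top\pi(r)=0$. Therefore
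$$|w_i^\top z|\le\|w_i\|\Big(\kappa+\max_{\zeta\in Z}\|\zeta\|\Big).\tag{2}$$
After rounding up the right sides, the inequalities (2) define finitely many slabs. Together with $T_F$, they contain $\pi(X_F\setminus H)$. □

### 5.3 Proof of Theorem 2.2

Each of (a) and (b) gives a first-order description of $H$, and so implies (c). Under (c), $\mathcal V$ is a definable subset of $\mathbb Z^p$. It has finitely many connected components, which is (d).

Assume (d). Flats of positive dimension that are not thick are $H$-reducible. Thick flats are $H$-reducible by Propositions 5.3 and 5.4. Lemma 4.1 gives a cover $(k,\mathcal D)$ with $X_D\subseteq H$ for every tail. Proposition 3.2 with $Q=H$ yields (a) and the last assertion of the theorem.

For (b), let $\mathcal D'$ consist of the tails and the singletons $\{\zeta\}$ with $\zeta\in\mathcal Z$ and $\mathbf 1^\top\zeta\le k$. Consider the set of sums $x=\sum_{D\in\mathcal D'}x^D$, where $x^D=(z^D,u^D)\in\mathbb R^p_+\times\mathcal C$ and
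$$\lambda_Db-Az^D-Gu^D\in K,\qquad E_Dz^D\le\lambda_De_D,\qquad\lambda\ge0,\qquad\sum_D\lambda_D=1.\tag{3}$$
This set has the form in (b), is convex, and contains $X_{\rm int}$. It lies in $H$, because $x^D\in\lambda_DH$ if $\lambda_D>0$, and $x^D\in\operatorname{rec}X_D\subseteq\operatorname{rec}H$ if $\lambda_D=0$. It is closed, because pointedness of $\mathbb R^p_+\times\mathcal C$ keeps the summands bounded when their sum is bounded. So it equals $H$. □

## 6 Deciding Exactness

Condition (C2) asks whether finitely many integer points meet all the sets
$$U_c:=\{\zeta\in\mathbb R^p:\ h_{X_\zeta}(c)\ge h_{X_F}(c)\},\qquad c\in\Gamma_F.\tag{4}$$
These sets lie in $\pi(X)$. They are convex because $\zeta\mapsto h_{X_\zeta}(c)$ is concave. We decide this question for every $\mathbb Q$-definable family of convex sets.

### 6.1 Meeting a Family with Finitely Many Integer Points

**Lemma 6.1.** *Let $(U_\xi)_{\xi\in\Xi}$ be a $\mathbb Q$-definable family of convex subsets of $\mathbb R^p$. If some member has no integer point, then some member with algebraic parameter has no integer point.*

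*Proof.* Suppose $U_{\xi_0}\cap\mathbb Z^p=\emptyset$. Let $t_0\in\mathbb R^d$ be a maximal algebraically independent subtuple of $\xi_0$. We may assume $d\ge1$. No nonzero integer polynomial vanishes at $t_0$, which gives the following principle:

$(*)$ every $\mathbb Q$-definable set containing $t_0$ contains a neighbourhood of $t_0$.

Each coordinate of $\xi_0$ is a specified real root of a polynomial over $\mathbb Q(t_0)$. Hence there is a $\mathbb Q$-definable partial map $t\mapsto\xi(t)$ with $\xi(t_0)=\xi_0$. By $(*)$, it is defined with values in $\Xi$ on a rational open box around $t_0$. It takes algebraic points to algebraic points.

For $t$ in this box put
$$V_t:=\{z:\ z\in U_{\xi(t')}\text{ for all }t'\text{ in some neighbourhood of }t\}.$$
These sets form a $\mathbb Q$-definable family of convex sets, and $V_{t_0}$ has no integer point.

**Claim.** *For every flat $F$, the set $V_t\cap F$ has no integer point for all $t$ near $t_0$.*

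*Proof of Claim.* We use induction on $\dim F$. Dimension zero follows from $(*)$.

Suppose $V_{t_0}\cap F$ has nonempty interior in $F$. By flatness it lies in a slab. By $(*)$, $V_t\cap F$ lies in the same slab for $t$ near $t_0$. The integer points of the slab lie in finitely many smaller flats, to which induction applies.

Otherwise $\operatorname{aff}(V_{t_0}\cap F)\neq F$. An affine basis of $V_{t_0}\cap F$ remains in $V_t\cap F$ for $t$ near $t_0$. By $(*)$, the dimension of $V_t\cap F$ is constant near $t_0$, where the empty set has dimension $-1$. So its affine hull is constant near $t_0$. The integer points of this hull, if any, lie in one smaller flat, and induction applies again. □

Write the relation $z\in U_{\xi(t)}$ using sign conditions on integer polynomials $g_j(t,z)$ of degree at most $\ell$. In the neighbourhood that the Claim gives for $F=\mathbb R^p$, choose an algebraic $t$ such that each $t_i$ has degree greater than $\ell$ over $\mathbb Q(t_1,\dots,t_{i-1})$. Such points exist, and their rational translates are dense.

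No nonzero integer polynomial of degree at most $\ell$ vanishes at $t$. For integer $z$, each $g_j(\cdot,z)$ therefore has constant sign near $t$. So an integer point of $U_{\xi(t)}$ would lie in $V_t$, contrary to the Claim. □

The next proof describes limits of a semialgebraic family by lexicographic sign conditions. This is an explicit form of the definability of types over the reals; see [MS94].

**Proposition 6.2.** *Given a $\mathbb Q$-definable family $(U_\theta)_{\theta\in\Theta}$ of convex subsets of $\mathbb R^p$, one can decide whether some finite $Z\subseteq\mathbb Z^p$ meets every member, and find such a $Z$ if it exists.*

*Proof.* Express $z\in U_\theta$ by sign conditions on integer polynomials $\langle m(\theta),g_j(z)\rangle$. Here $m(\theta)\in\mathbb R^s$ lists the monomials in $\theta$ up to some degree, including $1$.

Let $\xi=(\xi_1,\dots,\xi_l)$ be an orthonormal tuple in $\mathbb R^s$, with $1\le l\le s$. Say that a sequence $\theta_n\in\Theta$ *has shape $\xi$* if
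$$m(\theta_n)=\sum_{i=1}^l\alpha_{n,i}\,\xi_i,\qquad\alpha_{n,i}>0,\qquad\alpha_{n,i+1}/\alpha_{n,i}\to0\quad(i<l).$$
For each $l$, the set of shapes is $\mathbb Q$-definable. It consists of the orthonormal tuples for which, given any $\eta>0$, some $m(\theta)$ has such an expansion with all ratios below $\eta$.

Every sequence in $\Theta$ has a subsequence with a shape. Let $\xi_1$ be a subsequential limit of $m(\theta_n)/\|m(\theta_n)\|$, and subtract the components along $\xi_1$. If the remainder is zero infinitely often, pass to those terms and stop. Otherwise repeat with the remainders. The process ends within $s$ steps.

Let $\theta_n$ have shape $\xi$, and fix $z$. For large $n$, the sign of $\langle m(\theta_n),g_j(z)\rangle$ is that of the first nonzero number among $\langle\xi_1,g_j(z)\rangle,\dots,\langle\xi_l,g_j(z)\rangle$. It is zero if all of them vanish. Hence
$$U^\xi:=\{z:\ z\in U_{\theta_n}\text{ for all large }n\}$$
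depends only on $\xi$, and any point lying in infinitely many $U_{\theta_n}$ belongs to $U^\xi$. For each $l$, the sets $U^\xi$ form a computable $\mathbb Q$-definable family of convex sets.

A finite $Z$ exists if and only if every $U^\xi$ has an integer point. If $Z$ exists, one of its points lies in infinitely many $U_{\theta_n}$, and hence in $U^\xi$. If no $Z$ exists, choose $\theta_n$ such that $U_{\theta_n}$ has no integer point of norm at most $n$. A subsequence has a shape $\xi$, and then $U^\xi\cap\mathbb Z^p=\emptyset$.

Now run two searches in parallel. The first enumerates finite sets $Z\subseteq\mathbb Z^p$ and tests each by quantifier elimination. The second enumerates algebraic shapes $\xi$ and uses [KP00] to test whether $U^\xi\cap\mathbb Z^p=\emptyset$. By Lemma 6.1 and the preceding paragraph, exactly one search succeeds. □

### 6.2 Proof of Theorem 2.3

Run the recursion of Lemma 4.1 with $Q=H$. At a flat $F$ of positive dimension, use [KP00] to decide whether $F$ is thick.

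If $F$ is not thick, enumerate its slabs until one contains $\mathcal Z\cap F$. Such a slab exists by Section 5.1. To test a candidate, apply [KP00] to the two convex sets $\pi(X_F)\cap\{\pm w^\top z\ge N+1\}$.

If $F$ is thick, find $a$ by enumeration. The face $\Phi$ is $\mathbb Q$-definable, since
$$\Phi=\{z\in\pi(X):\ a+\eta(a-z)\in\pi(X)\text{ for some }\eta>0\}.$$
Linear algebra over a number field gives the rational vectors parallel to $\operatorname{aff}\Phi$, and hence $\widehat F$ and $\Omega$. Compute $B_F$ with algebraic vertices, $T_F$ from the proof of Lemma 4.2, and the sets $\Gamma_i$ and $W_i$ from Lemma 5.2. Decide (C1) by quantifier elimination. Decide (C2) by applying Proposition 6.2 to the family (4).

If either condition fails, then $\mathcal V$ is infinite by Proposition 5.3. By Theorem 2.2, $H$ is not semialgebraic, and the algorithm reports this.

If both conditions hold, the set $Z$ is known. Find a valid integer $\kappa$ by enumeration and quantifier elimination. Then $T_F$ and (2) give the slabs of Proposition 5.4, and the recursion continues.

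The recursion has depth at most $p$ and branches finitely, so it halts. If no condition fails, it produces a cover with $X_D\subseteq H$ for every tail. Then $O(\Sigma)=H$ by Proposition 3.2, so $H$ is semialgebraic, and (3) is the required representation. □

*Remark 1.* A closely related question is undecidable, namely whether a given convex quadratic inequality is valid for $H$. By the negative solution of Hilbert's tenth problem, one cannot decide whether linear equations together with equations $v_i=z_i^2$ have a nonnegative integer solution; compare [Jer73]. Relax the latter equations to $z_i^2\le v_i$. Then $\sum_i(z_i^2-v_i)\le-1$ is valid for the integer points of the relaxation exactly when the original system has no solution.
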